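# A Linear Recursive Encoder of Almost Optimal Width with a Polynomial-Time Decoder for All Binary Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many units a linear recursive network needs in order to encode every binary tree with at most $n$ nodes and $k$-dimensional labels. We show that $O(nk)+n^{1+o(1)}$ units suffice, against a lower bound of $nk$. The weights lie in $\{0,\pm1\}$ and do not depend on the data. Shape and labels are recovered from the root state in polynomial time, whatever the depth. For integer labels, a unit needs only $\log_2(nk)+O(1)$ more bits than a label coordinate. Our decoder is not linear, since an exact linear decoder that is not told the shape requires exponentially many units. We also show that, on graphs with confluent edges, a linear recursive encoder of polynomial width needs an exponential dynamic range.

## 1 Introduction

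How to store a recursive structure in a vector of fixed size is one of the founding questions of connectionism. Tensor product representations [Smolensky, 1990] are linear and lossless, but their dimension is exponential in the depth of the tree. Recursive auto-associative memories [Pollack, 1990; Voegtlin and Dominey, 2005] learn smaller codes from examples.

For linear networks, [Sperduti, 2013] gives an exact solution to this learning problem. Its width is the rank of a data matrix with one row for each subtree in the training set. That rank grows with the training set, and trees outside the span of the rows are not reconstructed. For the set of all trees with at most $n$ nodes, it is again exponential.

A second line of work uses random weights [Plate, 1995; Gallant and Okaywe, 2013]. For sequences, nearly optimal capacity bounds are known [Charles *et al.*, 2017]. For trees, decoders have been studied mainly by experiment [Frady *et al.*, 2020; Paassen *et al.*, 2020]. The bounds of [Clarkson *et al.*, 2023] concern a fixed input and grow at least exponentially with the number of factors bound together. The finite-dimensional analysis of [Lo, 2026] uses new weights at every level.

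Two neighbouring theories come close to the question. The identity test of [Arvind *et al.*, 2016] implies that $O(\log n)$ units distinguish all integer-labelled trees, but it gives neither logarithmic precision nor a decoder. Model-based compressed sensing [Baraniuk *et al.*, 2010] recovers tree-sparse vectors from $O(n)$ measurements. However, its measurements are not computed by a recursion with shared weights, and its decoders work in the ambient dimension, which here is about $2^n$. Sparse recovery that ignores the tree structure must distinguish all sets of $n$ paths, which takes $\Omega(n^2)$ bits.

In this paper we show that linearity and weight sharing cost almost nothing in width. A single network with $O(nk)+n^{1+o(1)}$ units encodes all binary trees with at most $n$ nodes and labels in $\mathbb R^k$, and each of them can be decoded in polynomial time. If the labels are integers, the units are integers of nearly the same size. We know of no earlier linear recursive encoder with $o(n^2)$ units of $O(\log n)$ bits from which all trees are provably recoverable, even without labels.

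We begin with sequences and the statement of the theorem (Section 2.1). We then treat trees whose shape is known (Section 2.2), construct hash functions for sliding windows (Section 2.3), and combine the two to recover the shape (Section 2.4). Section 3 discusses classification and graphs, and Section 4 concludes.

## 2 Linear Encoders for Sequences and Trees

A *shape* is a finite, nonempty, prefix-closed set $T\subset\{0,1\}^*$. The root is the empty word, the possible children of $u$ are $u0$ and $u1$, and the depth of $u$ is its length $|u|$. A *tree* is a shape with a label $\mathbf x_u\in\mathbb R^k$ at each node. We use the system of [Sperduti, 2013],

$$\mathbf y_u=\mathbf e+\mathbf A\mathbf x_u+\mathbf B_0\mathbf y_{u0}+\mathbf B_1\mathbf y_{u1}\in\mathbb R^p, \tag{1}$$

where an absent child has state $\mathbf 0$. The bias $\mathbf e$ amounts to one extra label coordinate equal to 1. Writing $\mathbf B_w=\mathbf B_{w_1}\cdots\mathbf B_{w_t}$ for $w=w_1\cdots w_t$, the root state is $\sum_{w\in T}\mathbf B_w(\mathbf e+\mathbf A\mathbf x_w)$. All logarithms are to base 2.

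### 2.1 From Sequences to Trees

For sequences, a shift register with $nk$ units is lossless. No smaller network is lossless even on one shape with $n$ nodes, because the root state is an affine function of $nk$ real numbers.

For trees, the analogous register reserves $k$ units for every possible path. This is unavoidable if a fixed linear map must return $\mathbf x_w$ when $w\in T$ and $\mathbf 0$ otherwise. Such maps force the columns of all the matrices $\mathbf B_w\mathbf A$ with $|w|<n$ to be independent, so $p\ge k(2^n-1)$.

The obstacle lies in the decoder. Throughout, $\Lambda$ stands for any quantity of the form $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$.

**Theorem** *(Encoding All Binary Trees)* For all $n\ge4$ and $k\ge1$, there is a system (1) with weights in $\{0,\pm1\}$ and

$$p\le O(nk)+n\Lambda$$

such that the following hold for every tree with at most $n$ nodes.

1. From the root state, a deterministic algorithm computes in time $\mathrm{poly}(n,k)$ the shape, together with a rational matrix that maps the root state to the labels.
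2. Suppose the label coordinates are integers of absolute value at most $M$, where $M\ge1$. Then every unit, at every node, is an integer of absolute value at most $nkM$. The tree is recovered exactly in time $\mathrm{poly}(n,k,\log M)$, even if each unit of the root state is perturbed by less than $1/2$.

Such weights can be sampled in polynomial time with success probability at least $0.98$.

The rest of Section 2 proves the theorem.

### 2.2 Trees of Known Shape

We first construct weights that are injective on every shape at once. The proof follows the smaller side of each branching, as in the isolation argument of [Arvind *et al.*, 2016].

**Lemma 1** *(Independence on All Shapes)* For $N\ge4$ and $k\ge 1$ there are matrices $\mathbf C_0,\mathbf C_1\in\{0,\pm1\}^{p_0\times p_0}$ and $\mathbf E\in\{0,\pm1\}^{p_0\times k}$, with $p_0=O(N(k+\log\log N))$, such that

$$(\mathbf x_w)_{w\in T}\mapsto\sum_{w\in T}\mathbf C_w\mathbf E\mathbf x_w$$

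is injective over the reals for every shape $T$ with at most $N$ nodes. Each row of $\mathbf C_0$ and $\mathbf C_1$ has at most one nonzero entry. The random choice below succeeds with probability at least $0.99$.

**Proof:** It suffices to prove injectivity over $\mathbb F_3$, since a minor that is nonzero modulo 3 is nonzero.

Divide the state into $P$ cells of $d$ coordinates, and set

$$\mathbf y_u(j)=\mathbf E_j\mathbf x_u+\mathbf H_{0,j}\,\mathbf y_{u0}(j+1)+\mathbf H_{1,j}\,\mathbf y_{u1}(j+1),\qquad 1\le j\le P,$$

where cell $P+1$ is zero. The $\mathbf E_j$ are uniform in $\mathbb F_3^{d\times k}$, the $\mathbf H_{c,j}$ are uniform signed permutation matrices, and all are independent. At every node, cell $j$ depends only on weights with index at least $j$.

Let $\mathrm{wt}$ denote the number of nonzero coordinates. Put $\theta=0.8^d$ and

$$\varphi(a)=\log\frac{1+\theta}{2^{-a}+\theta},\qquad \Phi(\mathbf y)=\sum_{j=1}^P\varphi(\mathrm{wt}\,\mathbf y(j)).$$

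The function $\varphi$ is increasing and 1-Lipschitz, and $\varphi(0)=0$. We take $d\ge20$ and show that $\Phi$ is positive at the root for every nonzero labelling.

*One cell.* If $\mathbf x\ne\mathbf 0$ and $\mathbf z$ is fixed, then $\mathbf E_j\mathbf x+\mathbf z$ is uniform, so the mean of $2^{-\mathrm{wt}}$ is $(2/3)^d\le\theta$. By Jensen's inequality,

$$\mathbb E\,\varphi(\mathrm{wt}(\mathbf E_j\mathbf x+\mathbf z))\ge d\log(5/4)-1\ge d/4. \tag{2}$$

Next fix $\mathbf v$ and $\mathbf z$ of weights $a=\alpha d$ and $b$. Let $\mathbf H$ be a uniform signed permutation, and let $X$ be the size of the common support of $\mathbf H\mathbf v$ and $\mathbf z$. Each common coordinate cancels independently with probability $1/2$, so

$$\mathbb E\,2^{-\mathrm{wt}(\mathbf H\mathbf v+\mathbf z)}=2^{-a-b}\,\mathbb E\,3^X\le2^{-a}(1/2+\alpha)^b .$$

For the inequality, expand $(1+2)^X$ over subsets and note that $i$ given coordinates all lie in the support of $\mathbf H\mathbf v$ with probability at most $\alpha^i$.

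If $\alpha\le1/2$, the right side is at most $2^{-a}$. Otherwise it is at most $(2^{-\alpha}(1/2+\alpha))^d\le0.76^d$. Jensen's inequality now gives

$$\mathbb E\,\varphi(\mathrm{wt}(\mathbf H\mathbf v+\mathbf z))\ge\varphi(a)-\log(1+0.76^d/\theta)\ge\varphi(a)-2\cdot0.95^d. \tag{3}$$

Expose the rows of $\mathbf E_j$, or the signed images of $\mathbf H$, one at a time. This gives a martingale with $d$ bounded differences, since changing one choice, with a swap if necessary, changes at most two coordinates. Hence the variables in (2) and (3) are subgaussian with variance proxy $O(d)$.

*One tree.* Fix a tree with $m$ nodes and labels in $\mathbb F_3^k$. Let $\mathbf y$ be its root state and $\mathbf y_0,\mathbf y_1$ the states of the children. Reveal the cells in the order $P,\dots,1$ and multiply the conditional subgaussian bounds. Each of the following then fails with probability at most $\exp(-\Omega(\tau^2/(Pd)))$:

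$$\Phi(\mathbf y)\ge Pd/4-\tau\qquad\text{if the root label is nonzero,} \tag{4}$$

$$\Phi(\mathbf y)\ge\Phi(\mathbf y_c)-d-2P\cdot0.95^d-\tau\qquad\text{for }c=0,1. \tag{5}$$

The term $d$ accounts for the first cell of $\mathbf y_c$, which is discarded.

There are at most $(4\cdot3^k)^m$ such trees. Take $\tau=\tau_m=c_1\sqrt{Pdmk}$ for a large absolute constant $c_1$. With probability at least $0.99$, inequalities (4) and (5) then hold for all trees of all sizes $m\le N$. Fix such weights.

*Descent.* Given a nonzero labelling, walk down from the root and stop at the first nonzero label, where (4) applies. Before that, there are two kinds of step.

- If only one child subtree contains a nonzero label, enter it. The other child has state zero, so $\Phi(\mathbf y)\ge\Phi(\mathbf y_c)-d$.
- If both do, enter the smaller subtree and use (5).

A step of the second kind at least halves the size. There are therefore at most $\log N$ of them, and their values $\tau_m$ sum to at most $\tau_N\sum_{i\ge0}2^{-i/2}<4\tau_N$. At the root,

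$$\Phi(\mathbf y)\ge Pd/4-Nd-2P\cdot0.95^d\log N-5c_1\sqrt{PdNk}.$$

Choose $d=O(k+\log\log N)$ with $d\ge\max(k,20)$ and $2\cdot0.95^d\log N\le1$. Let $P$ be a large constant multiple of $N$. The right side is then positive, so $\mathbf y\ne\mathbf 0$. ■

Apply the lemma with $N=2n$ and an extra constant label coordinate to the union of two shapes. It follows that $O(n(k+\log\log n))$ units already give distinct states to all distinct trees with at most $n$ nodes. What remains is to find the shape without trying exponentially many candidates.

### 2.3 Sliding Windows

Our encoder will record short hashes of long path segments. Because weights are shared, every node must use the same few hash functions, and some segments will collide under all of them. We show that the collisions cannot persist on most of a set of paths while a window slides along them.

We use the expanders of [Guruswami *et al.*, 2009, Theorem 3.3]. Let $q,h\ge2$ be powers of two, and let $G$ be an irreducible polynomial of degree $\lambda$ over $\mathbb F_q$. For a polynomial $a$ of degree less than $\lambda$ and a *seed* $\sigma\in\mathbb F_q$, put

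$$g_\sigma(a)=\big((a^{h^i}\bmod G)(\sigma)\big)_{0\le i<\mu}\in\mathbb F_q^{\mu}.$$

Their theorem states that every set $S$ of at most $h^\mu$ such polynomials satisfies

$$\sum_\sigma|g_\sigma(S)|\ge\big(q-(\lambda-1)(h-1)\mu\big)|S|. \tag{6}$$

Each $g_\sigma$ is linear over $\mathbb F_2$, as observed in [Cheraghchi, 2010]. We regard it as a map from $\lambda$ bits to $\mu\log q$ bits. Lists below may contain repetitions.

**Lemma 2** *(Collisions in a List)* Suppose $h^\mu\ge K$ and $q\ge\lambda h\mu/\varepsilon$. Take a list of at most $K$ vectors of $\mathbb F_2^\lambda$, and order its distinct values by their multiplicities $n_1\ge n_2\ge\cdots$. Call an entry *lost* for $\sigma$ if its value has the same image under $g_\sigma$ as an earlier value. For a uniform seed, the mean number of lost entries is at most $2\varepsilon\sum_{j\ge2}n_j$.

**Proof:** By (6), the mean number of lost values among the first $j$ is at most $\varepsilon j$. It is zero for $j=1$, so it is always at most $2\varepsilon(j-1)$. Multiply by $n_j-n_{j+1}$ and sum over $j$. ■

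The *window at offset $i$* of a string $X=X_0X_1\cdots$ is $X[i]=X_i\cdots X_{i+m-1}$.

**Lemma 3** *(Hashing a Sliding Window)* Let $n$ be sufficiently large and let $2\le K\le2n$. Let $m$ be a power of two with $32\le m\le n$, and put $o=m/32$. There is a family of at most $\Lambda$ linear maps $f:\mathbb F_2^m\to\mathbb F_2^\beta$, with $2^\beta\le K\Lambda$ and computable in time $\mathrm{poly}(n)$, that has the following property.

For every list of at most $K$ binary strings of length $m+o-1$, there are an offset $0\le i<o$, a map $f$ in the family, and a sublist with at least half of the entries on which

$$f(X[i])=f(X'[i])\ \Longrightarrow\ X[i]=X'[i]. \tag{7}$$

**Proof:** Put $\varepsilon=1/(16\log^2n)$ and $\mu=\lceil\log K\rceil$. Choose powers of two $Q$ and $\rho$ with

$$\log Q=\Theta\big(\sqrt{\log n\log\log n}\big),\qquad \rho=\Theta(\log^6n),$$

and let $\lambda=Q\mu\log(Q\rho)$. For large $n$, Lemma 2 applies with $h=2$ and $q=Q\rho$. Its maps compress $\lambda$ bits to $\lambda/Q$ bits. Index their seeds by pairs in $\mathbb Z_Q\times\{1,\dots,\rho\}$.

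We work with strings of $\lambda$-bit symbols, of which binary strings are a special case. Say that a family has *loss* $\delta$ if, for every list of at most $K$ strings, one can delete entries for each pair $(i,f)$ so that (7) holds and the mean deleted fraction is at most $\delta$. We construct a family of loss at most $1/2$ by induction on $o$.

*Base case: $o<Q$.* A window has fewer than $32Q\lambda$ bits. Compress it to $O(\log^2n)$ bits by Lemma 2 with $h=2$. Compress the result again with $h=Q$ and $\lceil\log_QK\rceil$ output symbols. Use the smallest admissible $q$ each time, and include all pairs of seeds in the family.

At every offset the loss is at most $4\varepsilon$. The family has $Q^3\log^{O(1)}n$ members, and the range has size

$$\big(Q\log^{O(1)}n\big)^{\lceil\log_QK\rceil}\le K\Lambda .$$

*Inductive step: $o\ge Q$.* For $1\le r\le\rho$, define a linear map $G_r$ on windows. It compresses the symbol in position $t$ with the seed $(t\bmod Q,r)$, and then joins each $Q$ consecutive outputs into one symbol. The result has $m/Q$ symbols. Our family consists of all maps $f'\circ G_r$, where $f'$ belongs to the family for $m/Q$ and $o/Q$.

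Write the offset as $i=a+Qi'$ with $0\le a<Q$. For fixed $(a,r)$, define

$$Z_t=g_{((t-a)\bmod Q,\;r)}(X_t).$$

Group the $Z_t$ into blocks of $Q$, starting at position $a$. Then $G_r(X[i])$ is the window at offset $i'$ of the grouped string. Apply the induction hypothesis to the grouped strings. After its deletions, equal hashes imply equal values of $Z$ throughout the window.

It remains to pass from $Z$ to $X$. Every window contains position $c=o-1$. For $t\ge c$, partition the original list according to $X_c\cdots X_{t-1}$. For $t<c$, partition it according to $X_{t+1}\cdots X_{c-1}$. In each class, apply Lemma 2 to the symbols $X_t$, and delete the entries that are lost for the seed used at position $t$.

Suppose two surviving strings have equal values of $Z$ on a window. If they lie in the same class at a position $t$ of that window, they have the same symbol $X_t$, since otherwise one would be lost. Moving outwards from $c$, we find that they agree on the whole window.

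For uniform $(a,r)$, the seed at each position is uniform. An entry contributes to the bound of Lemma 2 only when its symbol is not the first value of its class, and then its class at least halves. This happens at most $\log K$ times on each side of $c$. The step therefore adds at most $4\varepsilon\log K$ to the loss.

There are at most $\log n/\log Q$ steps. The total loss is at most $4\varepsilon(1+\log K\log n)\le1/2$, so some pair $(i,f)$ retains at least half of the entries. The range is that of the base case, and the number of maps is at most $\rho^{\log n/\log Q}Q^3\log^{O(1)}n\le\Lambda$. ■

### 2.4 Trees of Unknown Shape

By enlarging $n$ by at most a constant factor, we may assume that it is a large power of two. Let $D_t(u)$ be the number of descendants of $u$ at distance $t$, and let

$$T_t=\{u\in T:D_t(u)>0\}.$$

Thus $T_t$ is obtained by removing all leaves $t$ times, and $T_0=T$. Nodes of $T_t$ at the same depth start disjoint downward paths of length $t$. Hence $T_t$ has at most $|T|/t$ nodes at each depth.

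The counts $D_t$ obey a linear recursion, so the encoder can record the pruned shapes. One could recover $T_{t-1}$ from $T_t$ by Lemma 1, but doing so for every $t$ would take about $n^2$ units. We instead halve $t$ at each stage, and use hashes to find the long paths that appear.

**The encoder.** Fix $\mathbf C_0,\mathbf C_1,\mathbf E$ from Lemma 1 for scalar labels, with $N$ a large constant multiple of $n\log n$. A *carrier* is a group of units obeying

$$\mathbf y_u=(\text{input at }u)+\mathbf C_0\mathbf y_{u0}+\mathbf C_1\mathbf y_{u1}.$$

Suppose its root state is $\sum_w\xi(w)\mathbf C_w\mathbf E$. If we know a shape with at most $N$ nodes that contains the support of $\xi$, we can compute $\xi$ by solving a linear system.

The network has five kinds of units.

1. *Counters* $D_0(u)=1$ and $D_t(u)=D_{t-1}(u0)+D_{t-1}(u1)$, for $1\le t\le n$.

2. *Carriers for the counters*, with inputs $D_t(u)\mathbf E$, for $t=0,16,32,64,\dots,n$.

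3. *Hash tables.* For each power of two $\ell$ with $8\le\ell\le n/4$, put $L=4\ell$ and $s=4n/\ell$. For each power of two $m$ with $32\le m\le L$, take the family of Lemma 3 with $K=2s+1$. Extend each of its maps $f$ to words of length $L$ by applying it to their last $m$ letters. By linearity, $f(v)=\sum_{t=1}^Lv^{(t)}r_t$, where $v^{(t)}$ is the $t$-th letter from the end and $r_t\in\mathbb F_2^\beta$. For each $(\ell,m,f)$, $z\in\mathbb F_2^\beta$ and $1\le t\le L$, include the units

$$\Pi_0(u,z)=D_\ell(u)\,\mathbf 1[z=0],\qquad \Pi_t(u,z)=\Pi_{t-1}(u0,z)+\Pi_{t-1}(u1,z+r_t).$$

4. *Carriers for the tables.* For each table and each $1\le j\le\beta$, include a carrier with input $\sum_z\Pi_L(u,z)\,\mathbf C_{z_1\cdots z_j}\mathbf E$.

5. *Label units*, given by Lemma 1 for $n$ nodes and labels in $\mathbb R^k$.

Unrolling the third recursion gives

$$\Pi_L(u,z)=\sum_{|v|=L,\ f(v)=z}D_\ell(uv). \tag{8}$$

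Where a unit at $u$ refers to another unit at $u$, substitute the recursion for the latter. This puts the network in the form (1). The weights lie in $\{0,\pm1\}$, because all entries of every $\mathbf C_w\mathbf E$ do.

A table has $(L+1)2^\beta\le n\Lambda$ units. There are $O(\log^2n)\Lambda$ tables, each with $O(\log n)$ carriers. The width is therefore $O(nk)+n\Lambda$.

Since $\sum_uD_t(u)\le n$ for every $t$, units of the first four kinds are integers of absolute value at most $n$. For integer labels bounded by $M$, the label units are integers bounded by $nkM$.

**Start of decoding.** Round the units of the first four kinds to the nearest integers. Apply the map $\mathbf y\mapsto\mathbf e+\mathbf B_0\mathbf y$ to them $3n$ times. This gives their values for the tree with a known path of $3n$ new nodes placed above its root.

From now on $T$ denotes this padded shape. It has at most $4n$ nodes, and the original nodes have depth at least $3n$. The set $T_n$ lies in the new path, so the carrier for $D_n$ determines it.

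For $\ell=n/4,n/8,\dots,8$, we now compute $T_{2\ell}$ from $T_{4\ell}$ in three steps.

**Step 1: reading the hashes.** For each $m$ and $f$, we compute the set of *reports*

$$R_f=\{(u,f(v)):|v|=L,\ uv\in T_\ell\}.$$

By (8), this is the support of $\Pi_L$. It has at most $4n$ elements, and every $u$ occurring in it belongs to $T_{4\ell}$.

We extend the hash values one bit at a time, in the manner of [Kushilevitz and Mansour, 1993]. The $j$-th carrier of the table holds the function

$$\xi_j(ub)=\sum_{z\text{ beginning with }b}\Pi_L(u,z),\qquad b\in\{0,1\}^j.$$

Since $j$ is fixed, the word $ub$ determines $(u,b)$. All terms are nonnegative, so the support of $\xi_j$ consists exactly of the reports truncated to $j$ bits.

The support of $\xi_{j-1}$, or $T_{4\ell}$ when $j=1$, gives at most $8n$ candidates for the support of $\xi_j$. Their prefixes form a shape with at most $4n+8nj\le N$ nodes. We can therefore compute $\xi_j$, and at $j=\beta$ we obtain $R_f$.

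Call $z$ a value of $f$ *reported at depth $t$* if $(u,z)\in R_f$ for some $u$ with $|u|=t-L$. Each $f$ has at most $s$ reported values at each depth.

**Step 2: assembling segments.** We build longer segments from shorter ones, a method also used in sparse recovery [Ngo *et al.*, 2012]. For $m=16,32,\dots,L/2$ and each depth $t$ with $L+2m\le t\le4n$, we compute a set $S_m(t)$ of words of length $m/2$ such that:

- (a) $S_m(t)$ contains the last $m/2$ letters of every node of $T_{\ell+m/16}$ at depth $t$;
- (b) $|S_m(t)|\le\max(256,2s)$.

For $m=16$, take all words of length 8. At depths beyond $4n$, take the empty set.

Let $32\le m\le L$, $o=m/32$ and $t\ge L+2m$. Regard a string $X$ of length $m+o-1$ as the letters at depths $t-m+1,\dots,t+o-1$. It is covered by its five pieces of length $m/4$ ending at depths

$$t-3m/4,\quad t-m/2,\quad t-m/4,\quad t,\quad t+o-1 .$$

Call $X$ an *$(m,t)$-candidate* if each piece belongs to $S_{m/2}$ at the corresponding depth. These depths are at least $L+m$, so the sets are available. By (b), the candidates can be listed in polynomial time.

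Consider a node $w\in T_{\ell+m/16}$ at depth $t$, and continue it for $o-1$ steps along a longest downward path. All nodes of this continuation, and their ancestors, lie in $T_{\ell+m/32}$. Hence

> $(\ast)$ the last $m$ letters of $w$, followed by this continuation, form an $(m,t)$-candidate, and each of its windows ends at a node of $T_\ell$.

For $m\le L/2$, accept a candidate $X$ if $f(X[i])$ is reported at depth $t+i$ for every $i<o$ and every $f$ in the family for $(\ell,m)$. Let $S_m(t)$ be the set of segments $X_{m/2}\cdots X_{m-1}$ of accepted candidates. Property (a) follows from $(\ast)$.

For (b), suppose that $2s+1$ accepted candidates have distinct segments. Every window contains this segment, so their windows are distinct at every offset. By Lemma 3, some $f$ takes at least $s+1$ distinct values on them at some offset $i$. All these values are reported at depth $t+i$, which is impossible.

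**Step 3: attaching the segments.** Now take $m=L$, so that $o=\ell/8$. Let $t$ range over the multiples of $\ell/2$ in $[3n,4n]$, and note that $t\ge3L$.

For each $u\in T_{4\ell}$ at depth $t-L$ and each $(L,t)$-candidate $X$, check whether

$$\big(uX_0\cdots X_{i-1},\ f(X[i])\big)\in R_f \tag{9}$$

for all $i<o$ and all $f$ in the family for $(\ell,L)$. If so, put the word $uX_0\cdots X_{L-1}$ into a set $W_t$. By $(\ast)$, the set $W_t$ contains every node of $T_{5\ell/4}$ at depth $t$.

The sets $W_t$ may also contain false words, but only few. Choose $\min(|W_t|,2s+1)$ distinct words of $W_t$, each with a witness $(u,X)$, and apply Lemma 3 to the list of strings $X$. On the resulting sublist, the reports (9) are distinct. Indeed, equal reports would have equal first components and, by (7), equal windows, and together these determine the word.

So the number of chosen words is at most twice the number of nodes of $T_\ell$ at some depth $t+i$ with $i<o$. This is at most $2s$, which shows that all of $W_t$ was chosen.

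Let $n_t$ be the number of nodes of $T$ with depth in $[t,t+2\ell)$. The nodes of $T_\ell$ at depth $t+i$ start disjoint paths of length $\ell$ inside this range. Each node of $T$ is counted in at most four of the $n_t$. Therefore

$$\sum_t|W_t|\le\sum_t\frac{2n_t}{\ell}\le\frac{32n}{\ell}.$$

Let $U$ consist of the new path, $T_{4\ell}$, and all prefixes of words in the sets $W_t$. Each such word extends a node of $T_{4\ell}$ by $L=4\ell$ letters, so $|U|\le4n+128n\le N$.

Moreover, $U$ contains $T_{2\ell}$. From an original node of $T_{2\ell}$, a longest downward path reaches one of the depths $t$ in fewer than $\ell/2$ steps. The node reached lies in $T_{5\ell/4}$, and hence in $W_t$.

The carrier for $D_{2\ell}$, solved on $U$, now gives $T_{2\ell}$ exactly. In particular, no false word survives to the next stage.

**End of decoding.** After the last stage we know $T_{16}$. Every node of $T$ is at most 16 steps below a node of $T_{16}$. This gives a shape with at most $2^{17}\cdot4n\le N$ nodes that contains $T$, and the carrier for $D_0$ determines $T$.

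Remove the padding. By Lemma 1, the matrix that maps the labels to the label units has full column rank, so we can compute a rational left inverse. For integer labels, rounding the label units first removes any perturbation smaller than $1/2$.

All steps take polynomial time. The only random choices are the two uses of Lemma 1, since all carriers share the same matrices. This completes the proof of the theorem. ■

## 3 Classification and Graphs

The theorem has a direct consequence for classification. Any polynomial-time classifier of binary trees with at most $n$ nodes and integer labels is a polynomial-time function of the root state. The same encoder serves all such classifiers, and all trees outside the training set.

It is natural to run system (1) directly on acyclic graphs, where a vertex may have several parents. The next lemma shows that the precision bound cannot survive this extension.

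**Lemma 4** *(Confluent Edges)* Let $k=1$. Suppose that, on every path with $t$ edges, changing the last label from 0 to 1 moves the root state by Euclidean distance at least 1. Then some rooted acyclic graph with at most $2t+1$ vertices and labels in $\{0,\pm1\}$ has a root state with a coordinate of absolute value at least $2^{t/2}/\sqrt p$.

**Proof:** The hypothesis says that $\|\mathbf B_w\mathbf A\|\ge1$ for all $w\in\{0,1\}^t$.

For $a\in\{0,1\}^t$, build a graph with root $(0,0)$ in which the $c$-th child of $(j,\pi)$ is $(j+1,\,(\pi+c\,a_{j+1})\bmod2)$, for $j<t$. Give $(t,\pi)$ the label $(-1)^\pi$, and all other vertices the label 0. The labels contribute

$$\mathbf v_a=\sum_{w\in\{0,1\}^t}(-1)^{a\cdot w}\,\mathbf B_w\mathbf A$$

to the root state. The mean of $\|\mathbf v_a\|^2$ over $a$ is $\sum_w\|\mathbf B_w\mathbf A\|^2\ge2^t$. Choose $a$ with $\|\mathbf v_a\|\ge2^{t/2}$. Negating the labels leaves the contribution of the bias unchanged, so one of the two labellings gives a state of norm at least $2^{t/2}$. ■

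Graphs can still be encoded after preprocessing. Take a rooted graph with two ordered child positions per vertex and all vertices reachable, possibly with cycles. Choose a spanning tree, and append to each label the index of its vertex and the indices of its children. The theorem then applies with $k+3$ label coordinates.

## 4 Conclusion

We have shown that one linear recursive network, with ternary weights and $O(nk)+n^{1+o(1)}$ units, stores every binary tree with at most $n$ nodes in a form that can be decoded in polynomial time. The width is optimal up to a factor $n^{o(1)}$, and up to a constant factor when $k\ge n^{\gamma}$ for a fixed $\gamma>0$. The exponential width of exact linear autoencoders is thus due to their decoders alone.

The result has three limitations. The noise guarantee requires labels on a grid, and we prove no condition number bound for arbitrary real labels. We do not know whether the factor $\Lambda$ can be made polylogarithmic. Finally, the constants and the degree of the running time are large, so a practical decoder would need further work.

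## References

[Arvind *et al.*, 2016] V. Arvind, P. Mukhopadhyay, and S. Raja. Randomized polynomial time identity testing for noncommutative circuits. arXiv:1606.00596, 2016.

[Baraniuk *et al.*, 2010] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Transactions on Information Theory*, 56(4), 2010.

[Charles *et al.*, 2017] A. S. Charles, D. Yin, and C. J. Rozell. Distributed sequence memory of multidimensional inputs in recurrent networks. *Journal of Machine Learning Research*, 18, 2017.

[Cheraghchi, 2010] M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[Clarkson *et al.*, 2023] K. L. Clarkson, S. Ubaru, and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

[Frady *et al.*, 2020] E. P. Frady, S. J. Kent, B. A. Olshausen, and F. T. Sommer. Resonator networks for factoring distributed representations of data structures. arXiv:2007.03748, 2020.

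[Gallant and Okaywe, 2013] S. I. Gallant and T. W. Okaywe. Representing objects, relations, and sequences. *Neural Computation*, 25(8), 2013.

[Guruswami *et al.*, 2009] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[Kushilevitz and Mansour, 1993] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.

[Lo, 2026] K. I. Lo. The limits of binding in dual encoders. arXiv:2608.15971, 2026.

[Ngo *et al.*, 2012] H. Q. Ngo, E. Porat, and A. Rudra. Efficiently decodable compressed sensing by list-recoverable codes and recursion. In *STACS*, 2012.

[Paassen *et al.*, 2020] B. Paassen, I. Koprinska, and K. Yacef. Tree echo state autoencoders with grammars. arXiv:2004.08925, 2020.

[Plate, 1995] T. A. Plate. Holographic reduced representations. *IEEE Transactions on Neural Networks*, 6(3), 1995.

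[Pollack, 1990] J. B. Pollack. Recursive distributed representations. *Artificial Intelligence*, 46(1–2), 1990.

[Smolensky, 1990] P. Smolensky. Tensor product variable binding and the representation of symbolic structures in connectionist systems. *Artificial Intelligence*, 46(1–2), 1990.

[Sperduti, 2013] A. Sperduti. Linear autoencoder networks for structured data. In *International Workshop on Neural-Symbolic Learning and Reasoning*, 2013.

[Voegtlin and Dominey, 2005] T. Voegtlin and P. F. Dominey. Linear recursive distributed representations. *Neural Networks*, 18(7), 2005.
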